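\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbb K}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Empirical Risk Bound for Truncated Kernel Ridge Regression and of Related Spectral Estimates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 0.5cm

\noindent{\bf Abstract}--- The truncated kernel ridge regression (TKRR) estimator uses only the first $N$ columns of an $n\times n$ random Gram matrix. Ben Saber and Karoui bounded its empirical risk, for an unknown sampling law, in terms of the spectrum of the kernel under a reference measure. In this work, we give a short proof of their theorem. It rests on one matrix identity and on the expected squared Frobenius norm of one matrix. The random projection on which the original proof is built is not needed, nor is the hypothesis on its coefficients. The constants are explicit, and the factor $1/N$ in front of the spectral tail improves to $1/n$. We also derive the companion theorem on the decay of the spectrum from a classical trace inequality. Finally, we examine the scope of the hypotheses and show by an example that our constant has the right dependence on the trace of the kernel.

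\section{Introduction}

Let $\pmb X$ be a compact subset of $\R^d$, and suppose that we observe
\begin{equation}\label{model}
Y_i=f^*(X_i)+\varepsilon_i,\qquad 1\le i\le n.
\end{equation}
The covariates $X_i\in\pmb X$ are i.i.d. with an unknown law $\rho$. The errors $\varepsilon_i$ are i.i.d., independent of the covariates, with mean zero and variance $\sigma^2$. The function $f^*$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a Mercer kernel $\K$. Kernel ridge regression (KRR) estimates $f^*$ by solving an $n\times n$ linear system, which is costly for large $n$.

Three cheaper variants are relevant here. The first, analyzed by Amini \cite{Amini}, keeps the leading eigenvalues of the Gram matrix. The second is the Nystr\"om method, which builds a low rank approximation from sampled columns; its in-sample risk was studied by Bach \cite{Bach}. The third regresses the responses on sampled columns, with a Euclidean penalty on the coefficients, see Chen, Xia, Cai and Huang \cite{Chen}. The TKRR estimator of Ben Saber and Karoui \cite{BK} is of this last type. For $1\le N\le n$, $\lambda>0$ and $A_N=\frac1n[\K(X_i,X_j)]_{i\le n,\,j\le N}$, it is
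\begin{equation}\label{estimator}
\widehat f_{N,\lambda}=\frac1n\sum_{j=1}^N\widehat\omega_j\K(X_j,\cdot),\qquad
\widehat{\pmb\omega}=(A_N^*A_N+\lambda I_N)^{-1}A_N^*\pmb Y,
\end{equation}
where $\pmb Y=(Y_i)_{i\le n}$.

Let $(\lambda_k,\varphi_k)$ be the eigenpairs of $\K$ under a reference probability measure $P$, and let $\mu_1\ge\dots\ge\mu_N$ be the singular values of $A_N$. The main theorem on this estimator, \cite[Theorem 2]{BK}, states that under hypotheses ${\bf H_1}$--${\bf H_3}$, recalled in section 4, its empirical risk satisfies
\begin{align}
\mathcal R(\widehat f_{N,\lambda})\le{}&\frac\lambda2+2\frac{\sigma^2}{n}\sum_{j=1}^N\E\Big[\Big(\frac{\mu_j^2}{\mu_j^2+\lambda}\Big)^2\Big]\nonumber\\
&+C_1\Big(\lambda_{N+1}\|f^*\|_{\mathcal H}^2+\frac1N\sum_{k>N}\lambda_k\|\varphi_k\|_\infty^2\Big),\label{target}
\end{align}
with a uniform constant $C_1$.

The proof in \cite{BK} is the only one that we know. It introduces the $L^2(P)$-projection $\widetilde\pi_Nf^*$ of $f^*$ onto the random span of $\K(X_1,\cdot),\dots,\K(X_N,\cdot)$, compares it with the spectral projection $\pi_Nf^*$, transfers this comparison to the sample points, and finishes with a singular value computation. The transfer identifies a mean square at $X_i$ with an integral against $\rho$. For $i\le N$, this step needs a further argument, since $\widetilde\pi_Nf^*$ itself depends on $X_i$.

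Our main contribution is a proof of \eqref{target} in which $\widetilde\pi_N$ does not appear, so that both the comparison and the transfer disappear. Hypothesis ${\bf H_3}$ already writes the vector of values of $\pi_Nf^*$ as $(A_N-R)\pmb\omega$, where $\pmb\omega$ is bounded and $R$ is the matrix of the remainder of the Mercer series. The Frobenius norm of $R$ controls $R\pmb\omega$ however $\pmb\omega$ depends on the sample, and its mean square can be bounded entry by entry. We also prove the other result of \cite{BK}, its Theorem 1, in a stronger form. For that part we claim no new method: the point is that a known trace argument suffices.

The paper is arranged as follows. Section 2 recalls Mercer's theorem and fixes the notation. Section 3 treats the decay of the spectrum. Section 4, which is independent of section 3, proves the risk bound and then discusses its hypotheses. Section 5 contains the example.

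\section{Preliminaries on RKHS and notation}

Throughout, $\K$ is a real, continuous, symmetric and positive semi-definite kernel on $\pmb X\times\pmb X$. For a Borel probability measure $\nu$ on $\pmb X$, let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$, and let $T_{\K,\nu}f=\int\K(\cdot,y)f(y)\,d\nu(y)$.

We use Mercer's theorem in the following form, see \cite[Section 4.5]{SC}. The positive eigenvalues $\lambda_{1,\nu}\ge\lambda_{2,\nu}\ge\cdots$ of $T_{\K,\nu}$ are summable and have continuous eigenfunctions $\varphi_{k,\nu}$, orthonormal in $L^2(\nu)$, such that
\begin{equation}\label{mercer}
\K(x,y)=\sum_{k\ge1}\lambda_{k,\nu}\,\varphi_{k,\nu}(x)\varphi_{k,\nu}(y),
\end{equation}
absolutely and uniformly for $x,y\in\supp\nu$. If there are finitely many positive eigenvalues, we complete both sequences by zeros and omit these indices from quotients.

The reference measure $P$ has support $\pmb X$, and we drop the subscript when $\nu=P$. The RKHS is then given by (see the same reference)
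\begin{equation}\label{rkhs}
\mathcal H=\Big\{f=\sum_{k\ge1}a_k(f)\varphi_k:\ \|f\|_{\mathcal H}^2=\sum_{k\ge1}\frac{a_k(f)^2}{\lambda_k}<\infty\Big\}.
\end{equation}
We put
$$
\theta=\sum_{k\ge1}\lambda_k=\int\K(x,x)\,dP(x),\qquad \kappa_1=\sup_{x\in\pmb X}\K(x,x).
$$
For a vector $\pmb u$ of length $n$ or $N$, we write $\|\pmb u\|_n^2=\frac1n\sum_iu_i^2$. The operator norm and the Frobenius norm of a matrix are denoted by $\|\cdot\|_2$ and $\|\cdot\|_F$.

\section{Spectrum decay of Gram matrices under a change of measure}

In this section, we compare the spectra of $T_{\K}$, of $T_{\K,\rho}$ and of the Gram matrix $B_n=\frac1n[\K(X_i,X_j)]_{i,j\le n}$. Inequality \eqref{compare2} below is due to Shawe-Taylor, Williams, Cristianini and Kandola \cite{SWCK}. Burt, Rasmussen and van der Wilk \cite[Section 4]{BRW} extended it to a dominating reference measure. We follow the same idea, in the form of Ky Fan's maximum principle \cite{Fan}, whose short proof is included.

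\begin{theorem}\label{thm1}
For every Borel probability measure $\rho$ on $\pmb X$ and every $k\ge1$,
\begin{equation}\label{compare1}
\lambda_{k,\rho}\le\sum_{j\ge k}\lambda_{j,\rho}\le t_k:=\sum_{j\ge k}\lambda_j\|\varphi_j\|_\rho^2.
\end{equation}
Moreover, for $1\le k\le n$,
\begin{equation}\label{compare2}
\E\Big[\sum_{j\ge k}\lambda_j(B_n)\Big]\le\sum_{j\ge k}\lambda_{j,\rho}.
\end{equation}
\end{theorem}

\noindent{\bf Proof:} Let $T=\sum_j\langle\cdot,v_j\rangle v_j$ on a Hilbert space, with $\Tr T=\sum_j\|v_j\|^2<\infty$. Let $e_j$ be orthonormal eigenvectors for its positive eigenvalues $\lambda_j(T)$, in decreasing order. If $Q$ is the orthogonal projection onto the span of $v_1,\dots,v_{k-1}$, then
$$
\sum_{j<k}\|v_j\|^2\le\sum_j\|Qv_j\|^2=\Tr(QTQ)=\sum_j\lambda_j(T)\|Qe_j\|^2\le\sum_{j<k}\lambda_j(T),
$$
because the weights $\|Qe_j\|^2$ lie in $[0,1]$ and have sum at most $k-1$. Subtracting from $\Tr T$ gives
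$$
\sum_{j\ge k}\lambda_j(T)\le\sum_{j\ge k}\|v_j\|^2.
$$
By \eqref{mercer} for $P$, the choice $v_j=\sqrt{\lambda_j}\,\varphi_j\in L^2(\rho)$ gives $T=T_{\K,\rho}$, which proves \eqref{compare1}. By \eqref{mercer} for $\rho$, the choice $v_j=\sqrt{\lambda_{j,\rho}/n}\,(\varphi_{j,\rho}(X_i))_{i\le n}\in\R^n$ gives $T=B_n$ almost surely. Here $\E\|v_j\|^2=\lambda_{j,\rho}$, which proves \eqref{compare2}. \qed

\medskip
This contains \cite[Theorem 1]{BK}, without its assumptions that $T_{\K}$ is injective and that $d\rho/dP$ is bounded. Indeed, the only further assertion there is $\sum_{j\ge k}\lambda_{j,\rho}\lesssim\lambda_k\|\varphi_k\|_\rho^2$, where the implied constant is the quantity
$$
c_k=\sum_{j\ge k}\frac{(j-k+1)\lambda_j\|\varphi_j\|_\rho^2}{\lambda_k\|\varphi_k\|_\rho^2},
$$
assumed finite. This follows from $t_k\le c_k\lambda_k\|\varphi_k\|_\rho^2$. In the same way, the next statement contains \cite[Corollary 1]{BK}.

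\begin{corollary}
For $1\le k\le N$, we have
$$
\E\Big[\sum_{j\ge k}\mu_j\Big]\le t_k,\qquad \E\Big[\sum_{j\ge k}\mu_j^2\Big]\le\frac{\kappa_1}{k}\,t_k.
$$
\end{corollary}

\noindent{\bf Proof:} The matrix $B_n^2-A_NA_N^*$ is positive semi-definite, so $\mu_j\le\lambda_j(B_n)$. As in \cite{BK}, we also have $\lambda_j(B_n)\le\Tr(B_n)/k\le\kappa_1/k$ for $j\ge k$. Both bounds now follow from Theorem \ref{thm1}. \qed

\section{Empirical risk error analysis of the TKRR estimator}

In this section, we bound the empirical risk
$$
\mathcal R(\widehat f_{N,\lambda})=\E\Big[\frac1n\sum_{i=1}^n\big(\widehat f_{N,\lambda}(X_i)-f^*(X_i)\big)^2\Big],
$$
where the expectation is over the covariates and the noise. We truncate $f^*$ and $\K$ at order $N$:
$$
\pi_Nf^*=\sum_{k\le N}a_k(f^*)\varphi_k,\qquad \K_N(x,y)=\sum_{k\le N}\lambda_k\varphi_k(x)\varphi_k(y).
$$
The size of the remainder $r=\K-\K_N$ is measured by
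\begin{equation}\label{tau}
\tau_N=\sup_{x\in\pmb X}r(x,x)\le\sum_{k>N}\lambda_k\|\varphi_k\|_\infty^2.
\end{equation}
The hypotheses of \cite{BK} are the following.

\medskip\noindent
${\bf H_1}$: There is a finite constant $M$ such that $d\rho\le M\,dP$.

\medskip\noindent
${\bf H_2}$: The matrix $[\varphi_j(X_i)]_{i\le n,\,j\le N}$ has rank $N$.

\medskip\noindent
${\bf H_3}$: There is an expansion
\begin{equation}\label{expansion}
\pi_Nf^*=\frac1n\sum_{j=1}^N\omega_j\K_N(X_j,\cdot)
\end{equation}
with $\|\pmb\omega\|_n\le1$. In addition, the coefficients of the random projection $\widetilde\pi_Nf^*=\frac1n\sum_{j\le N}\widetilde\omega_j\K(X_j,\cdot)$ satisfy $\|\widetilde{\pmb\omega}\|_n\le1$.

\medskip
In \cite{BK}, the role of ${\bf H_2}$ is to provide the expansion \eqref{expansion}. We use only ${\bf H_1}$ and the first half of ${\bf H_3}$. Since the latter is a condition on the sample, we treat it as an event. For $L>0$, let
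$$
\Omega_L=\big\{\text{\eqref{expansion} holds for some }\pmb\omega\in\R^N\text{ with }\|\pmb\omega\|_n^2\le L\big\}.
$$
This is a closed condition on $(X_1,\dots,X_N)$, hence measurable. The proof needs one estimate.

\begin{lemma}\label{lem}
Under ${\bf H_1}$, the matrix $R=\frac1n[r(X_i,X_j)]_{i\le n,\,j\le N}$ satisfies
$$
\E\|R\|_F^2\le\frac{M\theta\,\tau_N}{n}.
$$
\end{lemma}

\noindent{\bf Proof:} For $i\ne j$, independence and the orthonormality of the $\varphi_k$ give
$$
\E\,r(X_i,X_j)^2\le M\sup_x\int r(x,y)^2\,dP(y)=M\sup_x\sum_{k>N}\lambda_k^2\varphi_k(x)^2\le M\tau_N\lambda_{N+1}.
$$
On the diagonal, $0\le r(x,x)\le\tau_N$ gives
$$
\E\,r(X_j,X_j)^2\le M\tau_N\int r(x,x)\,dP(x)=M\tau_N\sum_{k>N}\lambda_k.
$$
There are at most $nN$ entries of the first kind and at most $n$ of the second. The lemma follows, since $N\lambda_{N+1}+\sum_{k>N}\lambda_k\le\theta$. \qed

\begin{theorem}\label{thm2}
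Assume ${\bf H_1}$. For all $f^*\in\mathcal H$, $1\le N\le n$ and $\lambda,L>0$,
\begin{align}
\mathcal R(\widehat f_{N,\lambda})\le{}&\frac{L\lambda}{2}+\frac{\sigma^2}{n}\sum_{j=1}^N\E\Big[\Big(\frac{\mu_j^2}{\mu_j^2+\lambda}\Big)^2\Big]\nonumber\\
&+4M\Big(\lambda_{N+1}\|f^*\|_{\mathcal H}^2+\frac{L\theta\,\tau_N}{n}\Big)+\|f^*\|_\infty^2\Pr(\Omega_L^c).\label{risk}
\end{align}
In particular, under ${\bf H_1}$--${\bf H_3}$, the bound \eqref{target} holds with $C_1=4M\max(1,\theta)$.
\end{theorem}

\noindent{\bf Proof:} Write $A=A_N$ and $F=(f^*(X_i))_{i\le n}$. By \eqref{estimator}, the vector of fitted values is $S\pmb Y$, where
$$
S=A(A^*A+\lambda I)^{-1}A^*=AA^*(AA^*+\lambda I)^{-1}.
$$
This matrix is symmetric, and its eigenvalues are the $\mu_j^2/(\mu_j^2+\lambda)$ and $n-N$ zeros. The noise is centered with covariance $\sigma^2I$ and is independent of the covariates, so
\begin{equation}\label{biasvar}
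\mathcal R(\widehat f_{N,\lambda})=\E\|(I-S)F\|_n^2+\frac{\sigma^2}{n}\,\E\Tr(S^2).
\end{equation}
The last term is the second term of \eqref{risk}. Since the spectrum of $S$ lies in $[0,1]$ and $(I-S)AA^*=\lambda S$, we have
\begin{equation}\label{norms}
\|I-S\|_2\le1,\qquad \|(I-S)A\|_2^2=\lambda\|S(I-S)\|_2\le\frac\lambda4.
\end{equation}

Let $g=f^*-\pi_Nf^*$ and $G=(g(X_i))_{i\le n}$. On $\Omega_L$, evaluating \eqref{expansion} at the sample points gives
\begin{equation}\label{key}
F=A\pmb\omega+G-R\pmb\omega,\qquad \|\pmb\omega\|_n^2\le L.
\end{equation}
Apply $I-S$, and use \eqref{norms} together with $(a+b+c)^2\le2a^2+4b^2+4c^2$. On $\Omega_L$, this yields
\begin{equation}\label{bias}
\|(I-S)F\|_n^2\le\frac{L\lambda}{2}+4\|G\|_n^2+4L\|R\|_F^2.
\end{equation}
Outside $\Omega_L$, the left side is at most $\|f^*\|_\infty^2$. By ${\bf H_1}$ and \eqref{rkhs},
$$
\E\|G\|_n^2=\|g\|_\rho^2\le M\sum_{k>N}a_k(f^*)^2\le M\lambda_{N+1}\|f^*\|_{\mathcal H}^2.
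$$
Taking expectations and using Lemma \ref{lem} proves \eqref{risk}. Under ${\bf H_3}$, we have $\Pr(\Omega_1^c)=0$, so \eqref{target} follows from the case $L=1$, by \eqref{tau} and $N\le n$. \qed

\begin{remark}
The decomposition \eqref{biasvar} is standard, see \cite{Bach}. The bound $\lambda/4$ in \eqref{norms} is obtained in \cite{BK}, following \cite{Amini}, from a singular value decomposition. Testing the bias against a convenient vector is the usual route to oracle inequalities for ridge regression, see for example \cite[Theorem 1]{BW}. The function whose values form $A\pmb\omega$ already occurs in the proof of \cite[Lemma 1]{BK}, where it serves to estimate $\widetilde\pi_N$. Splitting a Gram matrix along the Mercer series is a classical device \cite{KG,Braun}. The simplification here consists in using \eqref{key} directly in the bias, together with Lemma \ref{lem}.
\end{remark}

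\begin{remark}
One may prefer to read ${\bf H_2}$ and ${\bf H_3}$ as restricting the expectation to the samples that satisfy them. The same proof covers this reading: if the loss is multiplied by the indicator of $\Omega_L$, then \eqref{risk} holds without its last term.
\end{remark}

The next proposition is not used in the proofs above. It explains why we keep $L$ and $\Omega_L$ in Theorem \ref{thm2}: the hypothesis ${\bf H_3}$ is very restrictive.

\begin{proposition}
Let $f^*\in\mathcal H$ and $L>0$.
\begin{enumerate}
\item[(i)] If $\Omega_L$ is nonempty, then $\|\pi_Nf^*\|_{\mathcal H}^2\le\kappa_1LN/n$.
\item[(ii)] If $N\ge2$, $\Pr(\Omega_L)=1$, and ${\bf H_2}$ holds with positive probability, then $\pi_Nf^*=0$.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof:} Put $h=\pi_Nf^*$ and $u_x=\K_N(x,\cdot)$. The map $x\mapsto u_x$ is continuous into $\mathcal H$, and $\|u_x\|_{\mathcal H}^2=\K_N(x,x)\le\kappa_1$. On $\Omega_L$, the Cauchy--Schwarz inequality gives $\frac1n\sum_j|\omega_j|\le\sqrt{LN/n}$. With \eqref{expansion}, this proves (i).

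For (ii), fix $x\in\supp\rho$ and $\delta>0$. With positive probability, all of $X_1,\dots,X_N$ lie within $\delta$ of $x$. Some such sample belongs to $\Omega_L$, and therefore
$$
\operatorname{dist}_{\mathcal H}(h,\R u_x)\le\sqrt L\,\sup_{|y-x|\le\delta}\|u_y-u_x\|_{\mathcal H}.
$$
Letting $\delta\to0$, we get $h\in\R u_x$. If $h\ne0$, it follows that $u_x=\sum_{j\le N}\lambda_j\varphi_j(x)\varphi_j$ lies in $\R h$ for every $x\in\supp\rho$. The matrix in ${\bf H_2}$ then has rank at most one almost surely, a contradiction. \qed

\medskip
Thus, for a fixed $f^*\ne0$ with $N\to\infty$ and $N=o(n)$, the level $L$ must grow at least like $n/N$. Convergence rates in that regime do not follow from \eqref{target} alone, and we make no claim about the rates deduced from it in \cite{BK}. The bound \eqref{risk}, on the other hand, applies to every $f^*\in\mathcal H$. Its last term tends to zero as $L\to\infty$ whenever the square matrix $[\varphi_j(X_i)]_{i,j\le N}$ is almost surely invertible.

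\section{An example}

The constant $C_1$ is left unspecified in \cite{BK}. Ours is independent of $n$, $N$, $\lambda$, $\sigma$ and $f^*$, and depends on the kernel only through the trace $\theta$. In particular, $C_1=4M$ whenever $\K(x,x)\le1$ on $\pmb X$. We now show that linear growth in $\theta$ cannot be avoided, even under all of ${\bf H_1}$--${\bf H_3}$.

Let $m\ge2$ be a power of two, let $P=\rho$ be the uniform law on $\pmb X=\{1,\dots,m\}$, and let $\K(x,y)=m(1+\delta_{xy})$. Then
$$
M=1,\qquad \lambda_1=m+1,\qquad \lambda_2=\dots=\lambda_m=1,\qquad \theta=2m.
$$
As eigenfunctions we take the Walsh functions, which have values $\pm1$, with $\varphi_1=1$. Choose $f^*\equiv m/2$, $n=2$, $N=1$ and $\lambda=\sigma=1$. For every sample,
$$
\omega_1=\frac{m}{m+1},\qquad \widetilde\omega_1=\frac{m+1}{m+3},
$$
so the three hypotheses hold.

With probability at least $1/2$, we have $X_1\ne X_2$. The fitted vector is then a multiple of $(2,1)$, and its squared $\|\cdot\|_n$-distance to $F=(m/2,m/2)$ is at least $m^2/40$. Hence the risk is at least $m^2/80$. The right side of \eqref{target} is at most $\frac32+\frac54mC_1$. Consequently, any constant for which \eqref{target} holds for this kernel satisfies
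$$
C_1\ge\frac{m}{100}-\frac{6}{5m}\ge\frac{\theta}{200}-1.
$$

\end{document}
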